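# The Cost of Bounded Memory in Almost Surely Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a known strongly convex function on $\mathbb R^d$ under almost sure affine constraints, accessed through independent samples. With $\mathcal O(d/\delta)$ samples and unlimited memory, the scenario approach finds a point that is optimal once constraints of total probability at most $\delta$ are discarded. We give a one-pass algorithm that does the same with $\mathcal O(d^2/\delta)$ samples while storing $\mathcal O(d^3\log(d/\delta))$ constraints. It solves small subproblems exactly, and it assumes nothing about the constraints except feasibility. We prove that the extra factor $d$ is necessary in the worst case for every algorithm with at most $c\max(4^{-d}\delta^{-1},d^{-15}\delta^{-1/5})$ bits of memory. For badly conditioned quadratic objectives, the lower bound holds even for approximating the solution to constant accuracy.

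## 1 Introduction

We study problems of the form

$$\begin{aligned}&\min_{x\in\mathbb R^d} f(x)\\ &\text{s.t.}\quad A(\xi)x+b(\xi)\le 0\quad\text{almost surely},\end{aligned}\tag{P}$$

where $f$ is known and strongly convex, and the distribution of $\xi$ can only be sampled. We call a realization of the constraint a *scenario*, and write $\mathcal X$ for the feasible set and $x^\star$ for the solution.

The *scenario approach* draws many scenarios, stores them, and minimizes $f$ subject to all of them. Its guarantees hold for every distribution, but its memory grows linearly with the sample size. *Stochastic penalty methods*, such as those of Miri Lavasani [Lav26], are meant for data that are too large to be held at once. They use each scenario and then forget it. Their rates, however, rest on regularity conditions that can fail in simple problems.

**Example 1.1** (Hoffman's inequality in expectation)**.** The analysis in [Lav26, Section 3.2.1] relies on a bound of the form

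$$\operatorname{dist}(x,\mathcal X)\le\kappa\,\mathbb E\|(A(\xi)x+b(\xi))_+\|.\tag{1.1}$$

Consider the constraint $x\ge\xi$, with $\xi$ uniform on $[0,1]$. The support is compact, the density is positive, and Slater's condition holds. Yet $\mathbb E(\xi-x)_+=\frac12\operatorname{dist}(x,\mathcal X)^2$ on $[0,1]$, so (1.1) fails as $x\uparrow1$.

We therefore measure accuracy in a way that needs no regularity. Identify $\xi$ with $(A(\xi),b(\xi))$, and let $\Xi$ be the support of its distribution.

**Definition 1.2.** A point $x$ is a **$\delta$-solution** of (P) if there is a measurable set $Z\subset\Xi$ with $\mathbb P(\xi\in Z)\ge1-\delta$ such that $x$ minimizes $f$ subject to the scenarios in $Z$.

**Example 1.3** (Maximal margin classification)**.** Let $f(x)=\frac12\|x\|^2$, with constraint $s\langle a,x\rangle\ge1$ for a random feature $a$ and label $s\in\{-1,1\}$. A $\delta$-solution is the exact maximal margin classifier of the population after at most a fraction $\delta$ of it has been removed.

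The scenario approach finds a $\delta$-solution from $\mathcal O(d/\delta)$ samples. This leads to the following question.

*How many more samples than the scenario approach does a method need if it cannot store its data?*

We show that the worst-case answer is a factor of order $d$. For fixed $d$ and $\delta\to0$, this holds for every memory size between a polylogarithm of $1/\delta$ and $o(1/\delta)$.

**Related literature.** The guarantees of the scenario approach are due to Calafiore and Campi [CC05] and Campi and Garatti [CG08]. Sequential variants [Cha+13] may still have to solve a program of full size. Random projection and penalty methods [Ned11; Fer+19; NT20; CN26; Lav26] use little memory, but their bounds involve an error bound constant or the norm of a multiplier. Subgradient and ellipsoid methods with probabilistic guarantees [RZ21; Ois07] depend on a tolerance or a ratio of radii.

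Our algorithm builds on Clarkson's recursive algorithm for linear programming [Cla95]. Small-space versions of Clarkson's algorithms [CC07; AKZ19] are the closest earlier work. They read the *same* constraints many times, which a stream of fresh samples does not allow. Boosting by filtering [Sch90] works with fresh samples and little memory, but returns a majority vote and not a solution of the program.

Memory lower bounds for regression and convex optimization [SSV19; Mar+22; YB26] concern memory below roughly $d^2$ numbers. Ours allows memory that exceeds any function of $d$ as $\delta\to0$. It borrows from pointer chasing [NW93], from the needle problem for random streams [And+08; Cro+16], and from the idea that a computation can stay sequential when many of its steps may be skipped [MMV13].

**Outline.** Section 2 collects standard tools. Section 3 presents the algorithm, and Section 4 proves the lower bound.

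**Contributions.**

1. For every feasible problem (P), we find a $\delta$-solution in one pass over $\mathcal O(d^2/\delta)$ samples, storing $\mathcal O(d^3\log(d/\delta))$ scenarios (Theorem 3.1). The constants are absolute. Subproblems on the stored scenarios are solved exactly.
2. With $\mathcal O(dn)$ samples and $\mathcal O(d^4\log n)$ stored scenarios, the same algorithm reproduces the scenario solution for a Poisson sample of mean $n\ge2$, with probability $0.9$ under a coupling.
3. The factor $d$ is optimal for arbitrary algorithms with at most $c\max(4^{-d}\delta^{-1},d^{-15}\delta^{-1/5})$ bits (Theorem 4.2). On certain badly conditioned instances, the scenario approach reaches an arbitrarily small error with $\mathcal O(d/\delta)$ samples, while these algorithms need $cd^2/\delta$ samples to reach error $1/10$.

## 2 Preliminaries

The results of this section are known. We include the short proofs of those whose exact form matters.

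**Standing assumption 1.** The function $f\colon\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and (P) has a feasible point.

For $z\in\Xi$, let $C(z):=\{x\mid A(z)x+b(z)\le0\}$. We say that $x$ *violates* $z$ if $x\notin C(z)$, and we set

$$V(x):=\mathbb P(x\notin C(\xi)).$$

The scenarios satisfied by $x^\star$ form a closed set of probability one, so $x^\star$ satisfies every $z\in\Xi$. Finite collections of scenarios are counted with multiplicity.

### 2.1 Convex Optimization

For a finite collection $S$ of scenarios, let $x(S)$ be the unique minimizer of $f$ on $\bigcap_{z\in S}C(z)$.

**Proposition 2.1.** *Let $F,S,S'$ be finite collections of scenarios.*

1. *If $S\subset S'$ and $x(S)$ satisfies $S'$, then $x(S')=x(S)$.*
2. *There is $B\subset S$ with $|B|\le d$ and $x(F\cup B)=x(F\cup S)$.*
3. *If $V(x(S))\le\delta$, then $x(S)$ is a $\delta$-solution.*

*Proof.* The first claim is immediate. For the second, let $y:=x(F\cup S)$. The convex sets $\{f<f(y)\}$ and $C(z)$, $z\in F\cup S$, have empty intersection. By Helly's theorem, so do at most $d+1$ of them. These include $\{f<f(y)\}$, because all the others contain $x^\star$. Let $B$ consist of the remaining ones that come from $S$. For the third claim, take $Z:=\{z\in\Xi\mid x(S)\in C(z)\}$, which contains $S$. □

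We call such a collection $B$ a *basis* of $S$ relative to $F$.

### 2.2 Probability Theory

A **Poisson sample of mean $n$** consists of a $\operatorname{Poisson}(n)$ number of independent copies of $\xi$.

**Proposition 2.2** ([LP17])**.** *Let $\Pi$ be a Poisson sample of mean $n$.*

1. *The restrictions of $\Pi$ to disjoint measurable sets are independent Poisson processes.*
2. *A union of independent Poisson samples of means $n_i$, with $\sum_in_i<\infty$, is a Poisson sample of mean $\sum_in_i$. Given the union, each point comes from the $i$-th sample with probability proportional to $n_i$.*
3. *For measurable $g\ge0$ and $\xi$ independent of $\Pi$, we have $\mathbb E\sum_{z\in\Pi}g(z,\Pi\setminus z)=n\,\mathbb E g(\xi,\Pi)$.*

The next fact is the usual information bound for the index problem.

**Proposition 2.3.** *Let $X_1,\dots,X_m,X'$ be i.i.d. with values in a finite set, let $J$ be uniform on $\{1,\dots,m\}$, and let these variables and $Y$ be mutually independent. If $W\in\{0,1\}^M$ is a function of $(X_1,\dots,X_m,Y)$, then the total variation distance between $(W,Y,X_J)$ and $(W,Y,X')$ is at most $\sqrt{M/m}$.*

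*Proof.* By independence, the mutual informations satisfy

$$\sum_{j=1}^mI(X_j;W,Y)\le I(X_1,\dots,X_m;W\mid Y)\le M\ln2.$$

Apply Pinsker's inequality to each term, and then Jensen's inequality. □

### 2.3 The Scenario Approach

The first bound below is the sampling lemma [GW01; CC05]. The second uses the block argument of [Bou+20].

**Proposition 2.4.** *Let $F$ be fixed and let $\Pi$ be a Poisson sample of mean $n$. Then, for $t>0$,*

$$\mathbb EV(x(F\cup\Pi))\le\frac dn,\qquad\mathbb P\Big(V(x(F\cup\Pi))>\frac tn\Big)\le4^de^{-t/2}.$$

*Proof.* A point $z\in\Pi$ that is violated by $x(F\cup(\Pi\setminus z))$ belongs to every basis. There are at most $d$ such points, so Proposition 2.2(3) gives the first bound.

For the second, write $\Pi$ as a union of $2d$ independent Poisson samples of mean $n/(2d)$. Some $d$ of them contain a basis, and their solution satisfies the other $d$. For a fixed choice of $d$ samples, a solution with $V>t/n$ satisfies the others with probability at most $e^{-t/2}$. There are at most $4^d$ choices. □

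## 3 Simulating the Scenario Approach

We want to compute $x(\Pi)$ for a large Poisson sample $\Pi$ that is never stored. Clarkson's algorithm only asks which points of $\Pi$ are violated by certain trial points, which we call *anchors*. We answer each such question with fresh samples, and ignore the part of $\Xi$ on which earlier answers have already determined $\Pi$.

**Algorithm 1** (Sieve)**.** Fix integers $r\ge\max(d,2)$ and $K\ge100r$, and set $R:=32r$. The input of $\operatorname{Sieve}(F,n)$ is a finite collection $F$ of scenarios and a number $n>0$.

If $n\le1$, return $x(F)$. Otherwise, start with $G:=\emptyset$ and an empty list of anchors, and perform $R$ rounds:

1. Compute $y:=\operatorname{Sieve}(F\cup G,n/K)$. If this call fails, go to the next round.
2. Read a fresh Poisson sample of mean $n$, one scenario at a time. Keep the collection $H$ of scenarios that are violated by $y$ and by no anchor on the list. Fail as soon as $|H|>24rK$.
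3. If $H=\emptyset$, return $y$. Otherwise, add $H$ to $G$ and add $y$ to the list of anchors.

Fail if no round returns a point. Each call has its own list of anchors, and each point is represented by a basis.

**Theorem 3.1.** *Let $n>1$, and let $y$ be the output of $\operatorname{Sieve}(\emptyset,n)$.*

1. *The algorithm reads at most $64rn$ samples in expectation. It never holds more than $800r^2K\lceil\log_Kn\rceil$ scenarios, along with $\mathcal O(1)$ counters per level of recursion.*
2. *There is a coupling of the output with a Poisson sample $\Pi$ of mean $n$ such that, with probability at least $1-2^{-r}$, the algorithm succeeds, $y$ is a $(12r/n)$-solution, and*
$$f(x(\Pi))\le f(y)\le f(x^\star).$$
3. *Under the same coupling, $\mathbb P(y=x(\Pi))\ge1-4^{-r}-64rd/K$.*

Let $r=\max(d,2)$. The choice $K=100r$ and $n=12r/\delta$ gives the first contribution, with success probability at least $3/4$. The choice $K=2000r^2$ gives the second.

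The proof uses three lemmas.

### 3.1 Deferred sampling

Fix $F$ and $n>1$. For every finite word $u$ over $\{1,\dots,R\}$, let $\Pi_u$ be a Poisson sample of mean $nK^{-|u|}$, all independent. We write $\Pi$ for the sample of the empty word. Since $R/K\le1/2$,

$$\sum_{|u|\ge1}K^{-|u|}\le\frac{2R}{K}\le1.\tag{3.1}$$

Index the calls by words, so that call $u$ starts call $uj$ in round $j$. In the **ideal run**, call $u$ reads the same sample $\Pi_u$ in every round. Define

$$y_u:=x\Big(F\cup\bigcup_{u'\text{ prefix of }u}\Pi_{u'}\Big),$$

where the empty word and $u$ itself count as prefixes.

**Lemma 3.2.** *The ideal run and $\operatorname{Sieve}(F,n)$ have the same output distribution, including failure. If the ideal run succeeds, its output is $y_u$ for some $u$.*

*Proof.* We use induction on the depth of the recursion. Calls with second argument at most $1$ agree in both runs. By induction, each recursive call therefore has the same conditional output distribution in both runs, given its input.

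Let $D_j$ be the set of scenarios violated by the point of round $j$ and by no earlier anchor, with $D_j:=\emptyset$ if the recursive call fails. These sets are disjoint, and $D_j$ is determined before step 2 of round $j$. Up to that moment, the ideal run has used $\Pi$ only through its restrictions to $D_1,\dots,D_{j-1}$. Apply Proposition 2.2(1) successively in each round. Given the history, the restriction of $\Pi$ to the complement of these sets is still a Poisson process with its original intensity. Hence $\Pi\cap D_j$ has the same conditional distribution as the restriction of a fresh sample to $D_j$. This proves the first claim.

In the ideal run, $G$ consists exactly of the points of $\Pi$ that some anchor violates. By induction, the point $y$ of round $j$ equals $x(F\cup G\cup\Gamma)$, where $\Gamma$ is empty or is the union of the samples along a path of words starting at $j$. If $H=\emptyset$, then $y$ satisfies both $G$ and $\Pi\setminus G$. Proposition 2.1(1) gives $y=x(F\cup\Pi\cup\Gamma)$, as claimed. □

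### 3.2 Bounding the violation probability

The algorithm selects the word $u$ adaptively. A direct union bound over the words would cost a term $\log n$. We avoid it by using that $y_u$ rarely changes along a path.

**Lemma 3.3.** *With probability at least $1-50^{-r}$, all words $u$ satisfy $V(y_u)\le12r/n$.*

*Proof.* Call $u$ bad if $V(y_u)>12r/n$. The union of samples defining $y_u$ has mean at least $n$. By Proposition 2.4, each fixed word is bad with probability at most $4^de^{-6r}$.

Let $u$ be nonempty, with parent $u^-$. Condition on the union defining $y_u$, and fix a basis of it relative to $F$. If $y_u\ne y_{u^-}$, some point of this basis comes from $\Pi_u$. By Proposition 2.2(2), this has conditional probability at most $dK^{-|u|}$. Thus

$$\mathbb P(u\text{ is bad and }y_u\ne y_{u^-})\le dK^{-|u|}\,4^de^{-6r}.$$

A shortest bad word is either empty or satisfies $y_u\ne y_{u^-}$. By (3.1), a bad word exists with probability at most

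$$(1+d)4^de^{-6r}\le(8e^{-6})^r\le50^{-r}.\qquad\square$$

### 3.3 Bounding the failure probability

**Lemma 3.4.** *For all $F$ and $n$, the call $\operatorname{Sieve}(F,n)$ fails with probability at most $4^{-r}$.*

*Proof.* We use induction on the depth. There is nothing to prove for $n\le1$. For $n>1$, consider the ideal run.

First we bound the probability that $H$ becomes too large. In each round, Lemma 3.3 shows that the recursive call returns a point with $V(y)>12rK/n$ with probability at most $50^{-r}$. If $n/K\le1$, this cannot happen at all. For any other returned point, $|H|$ is conditionally Poisson with mean at most $12rK$. By the Chernoff bound, it exceeds $24rK$ with probability at most $(e/4)^{12rK}\le50^{-r}$. Failure in step 2 therefore has probability at most $2R\cdot50^{-r}$.

Next we bound the probability of running out of rounds. Let $\hat x:=x(F\cup\Pi)$, and let $B$ be a basis of $\Pi$ relative to $F$. Except with probability $50^{-r}$, we have $V(\hat x)\le12r/n$. Condition on such a sample $\Pi$.

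Call round $j$ *good* if its recursive call succeeds and $\hat x$ satisfies all samples $\Pi_u$ whose word starts with $j$. Rounds that are not executed also count as good. These samples have total mean at most $2n/K$, and they are independent of $\Pi$ and of the earlier rounds. Given the past, a round is thus good with probability at least

$$1-4^{-r}-\frac{2n}{K}\cdot\frac{12r}{n}\ge\frac12.$$

In a good round that is executed, $y$ minimizes $f$ under constraints that $\hat x$ satisfies, so $f(y)\le f(\hat x)$. If $y$ satisfies $B$, uniqueness gives $y=\hat x$. Then $H=\emptyset$ and the call returns. Otherwise, $y$ violates a point of $B$. This point is not in $G$, so it belongs to $H$ and is added to $G$.

A call that runs out of rounds therefore has at most $|B|\le r$ good rounds. By Hoeffding's inequality, this has probability at most

$$\mathbb P\big(\operatorname{Bin}(32r,\tfrac12)\le r\big)\le e^{-14r}\le50^{-r}.$$

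In total, the failure probability is at most $(64r+2)50^{-r}$, which is at most $4^{-r}$ for $r\ge2$. □

*Proof of Theorem 3.1.* Call $u$ itself reads at most $RnK^{-|u|}$ samples in expectation. By (3.1), the total is at most $2Rn=64rn$. At most $\lceil\log_Kn\rceil$ calls with second argument greater than $1$ are active at once. Each holds at most $24rKR+1$ scenarios in $G\cup H$, and at most $(R+1)d$ scenarios for its points. Its input is already stored by its callers. This proves the first claim.

By Lemma 3.2, we may take $y$ to be the output of the ideal run with $F=\emptyset$. By Lemmas 3.3 and 3.4, with probability at least $1-4^{-r}-50^{-r}\ge1-2^{-r}$ we have $y=y_u$ for some $u$ and $V(y)\le12r/n$. The constraints defining $y_u$ include $\Pi$ and are satisfied by $x^\star$. Together with Proposition 2.1(3), this proves the second claim.

Finally, if $x(\Pi)$ satisfies all samples $\Pi_u$, then every $y_u$ equals $x(\Pi)$. By (3.1) and Proposition 2.4, the probability that it does not is at most $(2Rn/K)\,\mathbb EV(x(\Pi))\le64rd/K$. □

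**Remark 3.5.** Only calls with second argument at most $1$ solve an optimization problem. For $K=2000r^2\ge R^2$, there are at most $R\sqrt n$ of them.

### 3.4 Convergence rates

When an error bound does hold, the algorithm benefits from it without knowing its parameters.

**Corollary 3.6.** *Assume that $\|A(z)\|_2\le1$ on $\Xi$ and that, for some $\alpha\ge0$,*

$$\operatorname{dist}(x,\mathcal X)^{1+\alpha}\le\kappa\,\mathbb E\|(A(\xi)x+b(\xi))_+\|\quad\text{whenever }f(x)\le f(x^\star).$$

*Let $\delta\in(0,1)$ and $n=12r/\delta$. With probability at least $1-2^{-r}$, the output satisfies $y=x^\star$ if $\alpha=0$ and $\delta<1/\kappa$, and*

$$\|y-x^\star\|^2\le\frac{2L_f}{\mu}(\kappa\delta)^{1/\alpha}$$

*if $\alpha>0$. Here $L_f$ is a Lipschitz constant of $f$ on a ball around $x^\star$ that contains $\{f\le f(x^\star)\}$.*

*Proof.* Let $y$ be a $\delta$-solution, and let $p$ be its projection onto $\mathcal X$. A violated scenario has residual at most $\|y-p\|$, so $\|y-p\|^{1+\alpha}\le\kappa\delta\|y-p\|$. Since $y$ minimizes $f$ on a convex set containing $x^\star$,

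$$\frac\mu2\|y-x^\star\|^2\le f(x^\star)-f(y)\le f(p)-f(y)\le L_f\|y-p\|.$$

Both claims follow. □

In particular, if (1.1) holds and $\|A\|_2\le1$, then $\mathcal O(\lceil\kappa\rceil d^2)$ samples suffice to find the exact solution with probability $3/4$.

## 4 A Matching Lower Bound

**Definition 4.1.** An **$M$-bit algorithm** reads the samples one at a time and retains a state in $\{0,1\}^M$ between samples. Its new state is an arbitrary function of the old state, the current sample, the time, and a random string that does not count as memory. Its output is a function of the final state and this string.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$ and $\delta,\varepsilon\in(0,1)$, and let $M\in\mathbb N$ satisfy*

$$M\le c\max\big(4^{-d}\delta^{-1},\;d^{-15}\delta^{-1/5}\big).\tag{4.1}$$

*Then there is a finite family of feasible problems (P), with two inequalities per scenario and a common strongly convex quadratic objective, such that:*

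1. *In each problem, $\|x^\star\|\le2$ and every $\delta$-solution is within distance $\varepsilon$ of $x^\star$.*
2. *For every $M$-bit algorithm that reads at most $cd^2/\delta$ samples, there is a problem in the family on which its output $x$ satisfies*
$$\mathbb P\big(\|x-x^\star\|\le1/10\big)<\frac12.$$

For $\varepsilon\le1/10$, the theorem gives a lower bound for finding a $\delta$-solution. In contrast, by Proposition 2.4, the scenario approach reaches error $\varepsilon$ on these problems with $\mathcal O(d/\delta)$ samples and probability $0.9$.

We encode a path through a graph whose nodes have secret labels. The path has order $d$ edges of probability about $\delta/d$. With unlimited memory, these edges may arrive in any order. With bounded memory, an edge cannot be told from noise until the label of its tail is known, so the waiting times add up.

### 4.1 The hard instances

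Let $k:=\lfloor d/4\rfloor\ge d/7$.

*The graph.* There are layers $0,\dots,2k$, and layer $0$ consists of a root. Nodes in even layers are *main nodes*. From each main node outside the last layer, a *slow edge* and a *fast edge* lead to two *middle nodes*, which have no other incoming edges. From each middle node, a single *link* leads to a main node of the next layer. We use one of two versions.

- In the **tree**, all links have different heads.
- In the **grid**, the main nodes of layer $2i$ are $(i,0),\dots,(i,i)$. From $(i,j)$, the slow edge and its link lead to $(i+1,j)$. The fast edge and its link lead to $(i+1,j+1)$.

In both versions, we merge the last-layer nodes whose paths from the root use at most $k/2$ fast edges into one node, the *goal*. Let $Q$ be the number of edges. Then $Q=4(2^k-1)$ for the tree and $Q=2k(k+1)\le d^2$ for the grid. In both cases $Q\ge k^2$.

*The parameters.* Set $\lambda:=0$ for the tree and $\lambda:=1600Q^7M$ for the grid. If $c$ is small enough, (4.1) ensures that one of the versions satisfies

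$$(2+\lambda)^4Q^8M\delta\le\frac1{800}.\tag{4.2}$$

Indeed, the left-hand side is $\mathcal O(4^dM\delta)$ for the tree and $\mathcal O(d^{72}M^5\delta)$ for the grid. We use that version. Put

$$T_2:=(2+\lambda)^2Q^5M.$$

By (4.2), we can choose a multiple $T_1$ of $T_2$, and then a multiple $N$ of $T_1$, with

$$\frac1{1600\,\delta Q^3}\le T_1\le\frac1{800\,\delta Q^3},\qquad\frac{k^2}{800\,\delta}\le N\le\frac{k^2}{400\,\delta}.\tag{4.3}$$

Note that $N\delta\le Q/400$. Finally, let $L:=100N$.

*The labels.* Partition $\{1,\dots,\Lambda\}$, for the appropriate $\Lambda$, into intervals $I_v$ of length $L$, one for each node $v$. The goal receives $\{1,\dots,L\}$. At every main node, the interval of the head of the slow edge lies above that of the head of the fast edge. An instance is specified by a **label** $\ell_v\in I_v$ for each node. The label of the root is fixed.

*The distribution.* A sample is a pair of integers, to be read as a constraint below. It is generated by first drawing a **type**. For each edge $e$ from $v$ to $v'$, the types are as follows.

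| Type | Probability | First entry | Second entry |
|---|---|---|---|
| $(e,\text{true})$ | $2\delta/k$ if $e$ is slow, otherwise $2\delta$ | $\ell_v$ | $\ell_{v'}$ |
| $(e,\text{decoy})$, for links only | $\lambda\delta$ | uniform on $I_v\setminus\{\ell_v\}$ | $\ell_{v'}$ |
| $(e,\text{noise})$ | $(1-\rho)/Q$ | uniform on $I_v\setminus\{\ell_v\}$ | uniform on $I_{v'}$ |

Here $\rho\le(2+\lambda)\delta Q\le1/2$ is the total probability of the true and decoy types. The decoys prevent an algorithm from following a link of the grid backwards.

*The constraints.* The variables are $y_1,\dots,y_{2k}\in\mathbb R^2$. Define

$$\varphi(\ell):=(\ell,\ell^2),\qquad\sigma_\ell(s,t):=t-2\ell s+\ell^2,$$

so that $\sigma_\ell(\varphi(\ell'))=(\ell-\ell')^2$. Let $y_0:=\varphi(\ell_{\text{root}})$. A pair $(\ell,\ell')$ for an edge into layer $j$ stands for the affine constraint

$$y_j\ge\varphi(\ell')-\Lambda^2\sigma_\ell(y_{j-1})\mathbf 1,\qquad\mathbf 1:=(1,1).\tag{4.4}$$

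The objective is

$$f(y):=\frac12\sum_{j=1}^{2k}\omega_j\|y_j\|^2,\qquad\omega_j:=(8\Lambda^5)^{-j}.$$

The remaining $d-4k$ coordinates are unconstrained and contribute their squares to $f$. To obtain the decision variable $x$, we multiply the first coordinate of $y_{2k}$ by $1/L$ and all other coordinates by $\varepsilon/(2d\Lambda^2)$.

### 4.2 Identifying the solutions

**Lemma 4.3.** *Every instance is feasible and satisfies the first claim of Theorem 4.2. The coordinate of $x^\star$ that was scaled by $1/L$ equals $\ell_{\mathrm{goal}}/L$.*

*Proof.* Let $Z\subset\Xi$ have probability at least $1-\delta$. It contains the true pairs of all fast edges and links, and misses those of at most $k/2$ slow edges. Starting at the root, take the slow edge whenever its true pair is in $Z$, and the fast edge otherwise. This path ends at the goal. Let $\ell_0,\dots,\ell_{2k}$ be its labels. We claim that $\bar y_j:=\varphi(\ell_j)$ minimizes $f$ subject to $Z$.

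Consider a pair $(\ell,\ell')\in Z$ for layer $j$. If $\ell\ne\ell_{j-1}$, then $\sigma_\ell(\bar y_{j-1})\ge1$ and the right-hand side of (4.4) is nonpositive. If $\ell=\ell_{j-1}$, the pair is true. It belongs either to the path, or to a fast edge at a node where the path takes the slow edge. In both cases $\ell'\le\ell_j$. Hence $\bar y$ satisfies $Z$.

The constraints along the path are active at $\bar y$. Their multipliers $\nu_j\in\mathbb R^2$ are determined by the stationarity equations

$$\nu_j=\omega_j\varphi(\ell_j)-\Lambda^2\langle\mathbf 1,\nu_{j+1}\rangle(-2\ell_j,1),\qquad\nu_{2k+1}:=0.$$

Suppose that $0\le\nu_{j+1}\le2\Lambda^2\omega_{j+1}\mathbf 1$. Then each entry of the second term has absolute value at most $8\Lambda^5\omega_{j+1}=\omega_j$, so $0\le\nu_j\le2\Lambda^2\omega_j\mathbf 1$. By induction, all multipliers are nonnegative, and $\bar y$ is optimal.

The choice $Z=\Xi$ gives feasibility and identifies $x^\star$. After rescaling, all $\delta$-solutions share the coordinate $\ell_{\mathrm{goal}}/L\in(0,1]$, and their other coordinates lie in $[0,\varepsilon/(2d)]$. □

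### 4.3 Hiding the labels

Fix an $M$-bit algorithm that reads $N$ samples. We let it see the integer pairs, which can only help it. Choose the labels of all nodes other than the root independently and uniformly. Let $\mathcal E$ be the event that the output coordinate corresponding to $\ell_{\mathrm{goal}}/L$ is within $1/10$ of this value.

From now on, we draw the first entries of decoy and noise samples from all of $I_v$, and extend the algorithm arbitrarily to the additional pairs. This changes $\mathbb P(\mathcal E)$ by at most $N/L=0.01$. Every entry of a sample now either *displays a label* or is a *fresh* uniform variable, as prescribed by its type.

We call the sequence of types the **schedule**. It is independent of the labels. The root is **reached** at time $0$. Another node becomes reached when a true sample arrives for an edge that leads to it from a reached node. This notion depends only on the schedule.

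Divide time into *long blocks* of length $T_1$, and these into *short blocks* of length $T_2$. Let $\mathcal G$ be the event that

1. the goal is not reached by time $N$;
2. each long block contains at most one true sample;
3. each short block contains at most one sample that is not noise.

**Lemma 4.4.** *It holds that $\mathbb P(\mathcal G)\ge0.88$.*

*Proof.* There are at most $2^k$ paths to the goal, each with at least $h:=\lceil k/2\rceil$ slow edges. To reach the goal, the first $h$ slow edges of one path must arrive in order. By (4.3), this has probability at most

$$2^k\binom Nh\Big(\frac{2\delta}k\Big)^h\le\Big(\frac{8eN\delta}{kh}\Big)^h\le\Big(\frac{4e}{100}\Big)^h\le0.11.$$

The other two conditions fail with probability at most

$$\frac{NT_1(2\delta Q)^2}2+\frac{NT_2\rho^2}2\le\frac{T_1\delta Q^3}{200}+\frac{(2+\lambda)^4Q^8M\delta}{800}<0.01.\qquad\square$$

Call a node **hidden** in a long block if it is not reached by the end of that block. The **masked stream** is obtained by replacing every display of a hidden node's label by a fresh variable from the same interval.

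**Lemma 4.5.** *The probabilities of $\mathcal E\cap\mathcal G$ under the original stream and the masked stream differ by at most $0.01$.*

*Proof.* We mask the stream in small steps, treating the long blocks in chronological order. On $\mathcal G$, a sample that displays a hidden label is of one of three kinds:

- (a) a true sample with hidden tail and reached head;
- (b) a true sample with hidden tail and hidden head;
- (c) a decoy with hidden head.

In case (a), the head has another incoming edge and is not the goal. This case therefore occurs only for links of the grid. In each long block, we first mask the sample of kind (a), if there is one. We then go through its short blocks in order and mask the samples of kinds (b) and (c).

*Kind (a).* Let $e$ be the link, with tail $v$. Suppose that $m$ positions in the long block have type $(e,\text{true})$ or $(e,\text{decoy})$. Condition on the whole schedule, except for which of these positions carries the true sample. The index $J$ of that position is uniform on $\{1,\dots,m\}$. Changing $J$ affects neither $\mathcal G$ nor the sets of hidden nodes.

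Let $X_1,\dots,X_m$ be the first entries at these positions. They are i.i.d. uniform on $I_v$, both before and after the masking step. Let $Y$ collect all labels other than $\ell_v$, all other fresh variables, and the random string. Let $W$ be the state at the end of the long block.

The label $\ell_v$ has no other display up to the end of this block. Indeed, its displays in earlier blocks are already masked, the block has only one true sample, and decoys display only labels of main nodes. Hence $W$ is a function of $(X_1,\dots,X_m,Y)$ that does not depend on $J$.

Before the step, $\ell_v=X_J$. After the step, $\ell_v$ is an independent copy $X'$. In both cases, the rest of the run and the event $\mathcal E$ are the same function of $(W,Y,\ell_v)$. By Proposition 2.3, the step changes the conditional probability of $\mathcal E$ by at most $\sqrt{M/m}$.

*Kinds (b) and (c).* Let $e$ be the edge of the sample. Suppose that $m$ positions in its short block have a type with edge $e$. All but one of them are noise. Condition on the schedule, except for which one is not. Again the index $J$ is uniform, and it affects neither $\mathcal G$ nor the sets of hidden nodes.

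In case (b), let $X_i$ be the whole pair at the $i$-th position. In case (c), let $X_i$ be its second entry. Let $Y$ collect the labels not being masked in this step, all other fresh variables, and the random string. Let $W$ be the state at the end of the short block.

All earlier displays of the labels being masked have been masked already, and the rest of the short block is noise. So $W$ is again a function of $(X_1,\dots,X_m,Y)$. These labels equal $X_J$ before the step and an independent copy after it. The step thus changes the conditional probability by at most $\sqrt{M/m}$.

*Summing the errors.* We sum these bounds over all true links, respectively over all samples that are not noise. In doing so we drop the restriction to $\mathcal G$, which only increases the sums. We use

$$\mathbb E\big(1+\operatorname{Bin}(T-1,q)\big)^{-1/2}\le(Tq)^{-1/2}.$$

Given a true link at a fixed time, the number of its decoys in the long block is $\operatorname{Bin}(T_1-1,\lambda\delta)$. For the grid, the steps of kind (a) therefore cost at most

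$$2N\delta Q\sqrt{\frac M{T_1\lambda\delta}}\le\frac{Q^2}{200}\cdot\frac1{Q^2}=\frac1{200}.$$

Each noise type has probability at least $1/(2Q)$. The other steps therefore cost at most

$$N\rho\sqrt{\frac{2QM}{T_2}}\le\frac{(2+\lambda)Q^2}{400}\cdot\frac{\sqrt2}{(2+\lambda)Q^2}=\frac{\sqrt2}{400}.$$

The sum is less than $0.01$. □

*Proof of Theorem 4.2.* The first claim is Lemma 4.3. For the second, (4.3) gives $cd^2/\delta\le N$ if $c$ is small enough. We may therefore assume that the algorithm reads exactly $N$ samples, ignoring the surplus.

Given a schedule in $\mathcal G$, the masked stream never displays the label of the goal. The output is then independent of this label, so $\mathcal E$ has conditional probability at most $1/5+1/L\le0.21$. Adding the errors from Lemmas 4.4 and 4.5 and from the change of the first entries, we get

$$\mathbb P(\mathcal E)\le0.21+0.12+0.01+0.01<\frac12.$$

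The same bound holds for some fixed choice of the labels. By Lemma 4.3, $\|x-x^\star\|\le1/10$ implies $\mathcal E$. □

**Remark 4.6.** The upper and lower bounds apply to the same model. By (4.2) and (4.3), $\log\Lambda=\mathcal O(\log(1/\delta))$, so a scenario of a hard instance takes $\mathcal O(\log(1/\delta))$ bits. Stop Algorithm 1 after ten times the bound on its expected sample size. It then uses $\mathcal O(d^3\log^2(1/\delta))$ bits and $\mathcal O(d^2/\delta)$ samples, and returns a $\delta$-solution with probability at least $0.65$.

**Remark 4.7.** Invertible linear changes of variables preserve $\delta$-solutions. The lower bound for finding a $\delta$-solution therefore also holds with $f(x)=\frac12\|x\|^2$.

## 5 Summary and Outlook

We asked what it costs to solve an almost surely constrained problem without storing the data. The scenario approach can be simulated in one pass, with no regularity assumption, while storing a number of scenarios polynomial in $d$ and logarithmic in the sample size. The simulation reads $\mathcal O(d)$ times as many samples. In the worst case, no algorithm whose memory satisfies (4.1) can avoid this factor.

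Three questions remain open.

1. Our hard instances are badly conditioned, and the lower bound says nothing about well-conditioned problems. How does the factor depend on conditioning?
2. The lower bound does not cover the weaker goal of finding any $x$ with $f(x)\le f(x^\star)$ and $V(x)\le\delta$. Are $o(d^2/\delta)$ samples enough for this goal with bounded memory?
3. We assume that $f$ is known, as it is up to a constant in the inventory and classification examples of [Lav26]. What is the corresponding result when only stochastic gradients of $f$ are available?
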